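\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Limits to approximation of conditional densities\\ by mixtures with covariate-free components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the worst case Kullback--Leibler error of $m$-component mixtures in which only the mixing probabilities depend on covariates. The mixing probabilities and the component densities are otherwise arbitrary. The targets are conditional densities on a cube, with uniform covariates, that extend to nonnegative functions in a sufficiently large $\beta$-H\"older ball on a larger cube. Let $n$ be the smaller of the dimensions of the response and the covariates. For $n\ge8$ and every $\beta>0$, the error is $m^{-\min\{\beta/n,\,3/(n-3)\}+o(1)}$. Thus smoothness stops improving the exponent exactly at $\beta=3n/(n-3)$. For $2\le n\le7$, polynomial upper and lower bounds are obtained; they match only for small $\beta$. Spherical normal components cannot improve on $m^{-3/d}$ by more than a logarithmic factor, where $d$ is the dimension of the response. They are therefore suboptimal whenever $n\ge2$ and $\beta>3$.
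\end{abstract}

\section{Introduction}

This paper asks how well a conditional density can be approximated by reweighting a fixed list of densities. Let $F$ be a distribution of $(y,x)$, where $y\in\R^d$ and $x\in\R^{d_x}$, with conditional density $f(y|x)$. The models considered are
\begin{equation}\label{model}
p(y|x,\M)=\sum_{j=1}^m\alpha_j(x)g_j(y),\qquad \alpha_j\ge0,\quad\sum_j\alpha_j=1,
\end{equation}
where the $g_j$ are probability densities. They form the simplest class of mixtures of experts [Jacobs et al.\ (1991)]. The error is measured by the Kullback--Leibler (KL) distance
\[
\KL(F,\M)=\int\log\frac{f(y|x)}{p(y|x,\M)}\,F(dy,dx).
\]

Norets (2010) proved that models of this form with normal $g_j$ approximate large nonparametric classes. His benchmark is an ``infeasible'' model $\M_0$, in which the $\alpha_j$ are unrestricted. His logit models $\M_1$ and $\M_3$ are derived from it and also have the form \eqref{model}. For $\M_0$ and light-tailed targets he obtained a rate arbitrarily close to $m^{-1/(2d)}$. He observed that $d_x$ plays no role in this rate and that other component densities might give other rates. This leaves open what the best components can achieve.

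Later work gives faster rates under additional conditions. Norets and Pati (2017), building on Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013), obtain exponents that grow linearly with smoothness. They assume that derivatives of $f$ divided by $f$ have sufficiently many moments. Jiang and Tanner (1999) and Mendes and Jiang (2012) treat targets from a known exponential family. Nguyen et al.\ (2020) and Nguyen (2026) study which densities can be approximated at all. I am not aware of published work that determines the optimal exponent for \eqref{model} over smooth densities that may come close to zero.

Section \ref{sec:main} states this exponent for H\"older classes on a cube when $n=\min\{d,d_x\}\ge8$. It equals $\min\{\beta/n,3/(n-3)\}$. The first term is familiar from linear approximation. The second is caused by the nonnegativity constraints in \eqref{model}. Section \ref{sec:lower} shows that it arises for a single density that is quadratic in $y$. Section \ref{sec:upper} shows that nothing worse happens anywhere in the class: one system of $m$ functions serves all the targets at once. Section \ref{sec:normal} treats normal components, Section \ref{sec:comp} discusses related results, and Section \ref{sec:disc} concludes. The proofs are in the Appendix.

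\section{Infeasible model with arbitrary components}\label{sec:main}

Let $\|f\|_\beta$ denote the H\"older norm of order $\beta>0$. It is the maximum of the sup norms of the partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of the highest of these derivatives.

\begin{assumption}\label{ass}
1. The covariates are uniform on $[0,1]^{d_x}$, and $f(\cdot|x)$ is a density on $[0,1]^d$.

2. $f$ has a nonnegative extension to $[-1,2]^{d+d_x}$ with $\|f\|_\beta\le L$.
\end{assumption}

No lower bound on $f$ is imposed. Define
\[
E_m=\sup_F\inf_{\M}\KL(F,\M),
\]
where $F$ satisfies Assumption \ref{ass} and $\M$ is any model \eqref{model} with Borel $\alpha_j$ and $g_j$. In particular, the components may be tailored to $F$. Put
\[
\kappa_n=\max\Bigl\{n-3,\frac{n-1}2\Bigr\},\qquad
\bar\kappa_n=\max\Bigl\{n-3,\frac{n+1}2\Bigr\},\qquad
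s_n=\min\Bigl\{\frac\beta n,\frac5n,\frac3{\bar\kappa_n}\Bigr\},
\]
and read $3/\kappa_1$ as infinity.

\begin{proposition}\label{main}
Let $\beta>0$, $n=\min\{d,d_x\}\ge1$, and let $L$ exceed a constant that depends on $(\beta,d,d_x)$. For every $\varepsilon>0$ there are $c,C>0$ such that for all $m$,
\[
c\,m^{-\min\{\beta/n,\,3/\kappa_n\}}\le E_m\le C\,m^{-s_n+\varepsilon}.
\]
In particular, if $n\ge8$, then
\begin{equation}\label{sharp}
E_m=m^{-\min\{\beta/n,\;3/(n-3)\}+o(1)}.
\end{equation}
If $n\le7$ and $\beta\le\min\{5,6n/(n+1)\}$, then $E_m=m^{-\beta/n+o(1)}$.
\end{proposition}

The lower bound applies to every specification of the mixing probabilities, including logit and probit with indices of any complexity. When $d\le d_x$, the components that give the upper bound do not depend on $F$, as is the case in $\M_0$.

Most of the arguments use $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, defined for nonnegative integrable functions. For probability densities it is at most the KL distance. It does not increase under restriction or marginalization. Also,
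\begin{gather}
h^2(cf,cg)=c\,h^2(f,g),\qquad h^2(f_1+f_2,g_1+g_2)\le h^2(f_1,g_1)+h^2(f_2,g_2),\label{H1}\\
\int_Sg\le2\int_Sf+2h^2(f,g),\qquad \int_{\{g>4f\}}g\le4h^2(f,g),\label{H2}
\end{gather}
for every set $S$. Below, $c$ and $C$ are positive constants that may change from line to line.

\section{Lower bounds}\label{sec:lower}

For $y\in\R^n$, write $y=(y',y_n)$ with $y'\in\R^{n-1}$. For $x,y\in\R^n$, let
\[
t=t(x,y)=y_n-x_n-x'\cdot y'.
\]
The set $\{y:t=0\}$ is a hyperplane that shifts and tilts with $x$.

\begin{proposition}\label{lower}
Let $n\ge2$ and $c_0\in(0,1)$. There is $c=c(n,c_0)>0$ with the following property. Suppose that $0\le u\le c\,m^{-1/\kappa_n}$ and that $\pi$ is a Borel function on $[0,1]^{2n}$ with $c_0t^2\le\pi\le(t^2+u^2)/c_0$. Then for all nonnegative integrable $a_j,b_j$ on $[0,1]^n$,
\[
h^2\Bigl(\pi,\sum_{j=1}^ma_j(x)b_j(y)\Bigr)\ge c\,m^{-3/\kappa_n}.
\]
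\end{proposition}

The idea is as follows. An error much smaller than $r^3$ forces the model to reproduce the dip of $\pi$ inside the strip $|t|\le r$. In the plane, a product $a(x)b(y)$ can have such a dip only if it is localized: the spread of the slope given the point, times the spread of the point given the line, must be $O(r)$. This is shown by comparing two strip widths through the Fourier transform. The comparison is the high--low method of Roth (1972) and Guth, Solomon and Wang (2019); see also Cohen, Pohoata and Zakharov (2025). The planar statement is then applied to each of the $n-1$ slopes, using a conditioning device from direct sum theorems in communication complexity [Bar-Yossef et al.\ (2004), Barak et al.\ (2013)]. Localized terms of height $O(r^2)$ carry little mass, so many of them are needed.

\begin{example}\label{ex1}
Let $n=\min\{d,d_x\}\ge2$, and apply $t$ to the first $n$ coordinates of $x$ and $y$. Put $f(y|x)=t^2/Z(x)$, where $Z(x)=\int_{[0,1]^d}t^2\,dy\ge1/12$. With uniform covariates, Assumption \ref{ass} holds for every $\beta$ once $L$ is large. Integrating out the remaining coordinates and applying Proposition \ref{lower} gives
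\[
\KL(F,\M)\ge c\,m^{-3/\kappa_n}
\]
for every model \eqref{model}. If signed weights were allowed, finitely many terms would represent $f$ exactly.
\end{example}

\begin{example}\label{ex2}
Exact zeros are not needed. Let $d\ge2$, $y\in\R^d$, and let $\phi$ be the standard normal density. Let $(x_1,\dots,x_d)$ be uniform on $[0,1]^d$, and let $x_0\in(0,1]$ be an independent covariate with $\Pr(x_0\le u)=u^\gamma$, $\gamma>0$. With $n=d$, define
\[
f(y|x)=\phi(y)\,\frac{t^2+x_0^2}{1+x_0^2+x_1^2+\dots+x_d^2}.
\]
Apply Proposition \ref{lower} on the unit cube for each $x_0\le c\,m^{-1/\kappa_d}$ and integrate over $x_0$. Every model \eqref{model} then satisfies
\[
\KL(F,\M)\ge c\,m^{-(3+\gamma)/\kappa_d}.
\]
The density is positive and analytic, its conditional moments are bounded in $x$, and $\|\nabla_y\log f\|\le\|y\|+\sqrt d/x_0$. For $\gamma>1$ it therefore meets the conditions on $F$ in Corollary 2.1(iii) of Norets (2010), for moments of every order. Hence the exponent in that corollary cannot be raised above $4/\kappa_d$, even for analytic targets and arbitrary components.
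\end{example}

The other term in the lower bound comes from a standard counting argument.

\begin{proposition}\label{rough}
Under the conditions of Proposition \ref{main}, $E_m\ge c\,m^{-\beta/n}$.
\end{proposition}

\section{Universal components}\label{sec:upper}

A \emph{dictionary} is a finite set of bounded nonnegative Borel functions. Its \emph{cone} is the set of their linear combinations with nonnegative coefficients. Let $\mathcal H_n$ be the set of nonnegative functions on $[-1,2]^n$ with $\|f\|_\beta\le1$.

\begin{proposition}\label{upper}
Let $n\ge1$, $\beta>0$ and $\varepsilon>0$. For every $m$ there is a dictionary of at most $m$ functions on $[0,1]^n$ whose cone contains, for each $f\in\mathcal H_n$, a function $g$ with
\[
\int_{[0,1]^n}(\sqrt f-\sqrt g)^2\le C\,m^{-s_n+\varepsilon},\qquad C=C(n,\beta,\varepsilon).
\]
\end{proposition}

The difficult functions are \emph{valleys}, which behave like $(y_n-\psi(y'))^2$ for an unknown surface $\psi$. General functions are reduced to valleys by the splitting of Fefferman and Phong (1978), together with a bound on the volume occupied by higher order zeros.

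The floor of a valley can be covered by tilted plates of width $1/q$ and thickness $1/q^2$. After rescaling, the function is again a valley on each plate, with height smaller by a factor $q^4$. About $q^{2n}$ plates are needed to allow for all positions and slopes. Giving each its own dictionary leads to the exponent $3/n$.

To do better, I let all plates tangent to one $k$-dimensional paraboloid share a dictionary. This saves a factor of about $q^k$. Using a shared function on one plate creates unwanted copies on the others. By convexity, the copies lie away from the floor. At height $T/q^2$ above it, about $T^{k/2-1}$ copies overlap, while the valley itself has size $T^2$ in the same units. The copies can therefore be subtracted without violating nonnegativity for $k\le6$. Six directions change $2n$ to $2n-6$, which explains the number $n-3$.

Reusing one factorization on congruent pieces is the idea behind the folding construction of Ben-Tal and Nemirovski (2001). Kwan, Sauermann and Zhao (2022) share factors among well separated pieces of a convex surface.

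\section{Normal components}\label{sec:normal}

The components in $\M_0$, $\M_1$ and $\M_3$ are spherical normal. Such components cannot be spread along a curved surface, and they have a lower ceiling.

\begin{proposition}\label{normal}
Let $d,d_x\ge1$, let $x$ be uniform on $[0,1]^{d_x}$, and let $f(y|x)\propto(y_1-x_1)^2$ on $[0,1]^d$. For all sufficiently large $m$, every model \eqref{model} with components $N(\mu_j,\sigma_j^2I)$ satisfies
\[
\KL(F,\M)\ge c\,m^{-3/d}(\log m)^{-6}.
\]
\end{proposition}

This density satisfies Assumption \ref{ass} for every $\beta$ once $L$ is large. If $n\ge2$ and $\beta>3$, then $s_n>3/n\ge3/d$. In these cases spherical normal components lose a power of $m$ in the worst case.

\section{Comparison with Norets and Pati (2017) and other work}\label{sec:comp}

The model of Norets and Pati (2017) has the form \eqref{model}. For $\beta$-smooth targets their construction attains $m^{-2\beta/(d+d_x)}$ up to logarithms. Among other conditions, it requires a moment of $\nabla\log f$ of order above $2\beta$. Example \ref{ex2} with $\gamma=1$ has uniform covariates, normal tails and derivatives of all orders, yet its exponent is at most $4/\kappa_d$. For $d\ge2$ and large $\beta$, their moment conditions therefore cannot simply be dropped, whatever components are used.

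In matrix language, \eqref{model} is an approximation of nonnegative rank $m$. Braun et al.\ (2012) and Fawzi (2018) bound the nonnegative rank of shifted squared inner products from below when the dimension grows. Here the dimension is fixed, the error tends to zero, and the error is an average. G\"o\"os et al.\ (2026) prove a communication lower bound for exact point--line incidence over the integers. None of these works gives an upper bound for a smoothness class such as Proposition \ref{upper}.

\section{Discussion}\label{sec:disc}

Three conclusions follow for models in which only the mixing probabilities depend on covariates. First, for $n\ge2$ the benefit of smoothness is bounded, and for $n\ge8$ it ends at $\beta=3n/(n-3)$. Second, once the components may be chosen freely, the relevant dimension is $\min\{d,d_x\}$ and not $d$. Third, the obstruction is a region of low density that moves and tilts with the covariates. Other models may suit such targets better. For instance, Example \ref{ex1} is a normalized square of a polynomial, the functional form studied by Norets and Stenborg Petterson (2026).

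The results have limits. The exact exponent for $n\le7$ and large $\beta$ is not determined here, nor is the factor $m^{o(1)}$ in \eqref{sharp}. The optimal components are a theoretical benchmark, and the constants in the construction are very large. Parameters in the mixing probabilities are not counted. Finally, the lower bounds do not cover components whose means or variances depend on $x$.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{main}]
The lower bound follows from Example \ref{ex1} and Proposition \ref{rough}.

For the upper bound, we may assume $m\ge2$. If $n=d$, apply Proposition \ref{upper} to $f(\cdot|x)/L$ for each $x$. Otherwise apply it to $f(y|\cdot)/L$ for each $y$. By uniform continuity, the coefficients can be taken piecewise constant in the other variable. This gives $g=\sum_{j<m}u_j(x)v_j(y)$ with bounded nonnegative factors and $h^2(f,g)\le\eta=Cm^{-s_n+\varepsilon/2}$.

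Let $Z(x)=\int_{[0,1]^d}(g+\eta)\,dy$. Then $p=(g+\eta)/Z$ has the form \eqref{model}. Use $\log Z\le Z-1$ and $z\log z-z+1\le C(1+\log^+z)(\sqrt z-1)^2$ to get
\[
\KL(F,\M)\le\int\Bigl[f\log\frac f{g+\eta}-f+g+\eta\Bigr]\le C\Bigl(1+\log^+\frac L\eta\Bigr)h^2(f,g+\eta).
\]
By \eqref{H1}, $h^2(f,g+\eta)\le2\eta$, which proves the upper bound. If $n\ge8$, then $\kappa_n=\bar\kappa_n=n-3$ and $5/n\ge3/(n-3)$, which gives \eqref{sharp}. If $n\le7$, then $3/\bar\kappa_n=6/(n+1)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Write $P=\sum_ja_jb_j$, omitting null terms, and use $P$ and $\pi$ also for the corresponding measures. Let $r\le1/4$, and let $K$ be a large constant. Suppose that
\begin{equation}\label{supp}
u\le r/K,\qquad h^2(\pi,P)\le(r/K)^3.
\end{equation}
We show that $m\ge c\,r^{-\kappa_n}$. Taking $r$ to be a small multiple of $m^{-1/\kappa_n}$ then proves the proposition.

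Integration in $y_n$ gives $\pi(|t|\le v)\le C(v^3+u^2v)$. Restriction to $x'\cdot y'\le1/4$ and $x_n\in[1/4,1/2]$ gives $\pi(|t|\le r)\ge cr^3$. By \eqref{H2}, for large $K$ the total mass of $P$ is at most $C$, and
\begin{gather*}
P(|t|\le r)\ge c_1r^3,\qquad P(|t|\le3r)\le Cr^3,\\
P(|t|\le3r/K)+P(P>4\pi)\le C(r/K)^3,
\end{gather*}
with constants that do not depend on $K$.

Let $\mu$ be the measure on triples $(j,x,y)$ with density $a_j(x)b_j(y)1\{|t|\le r\}$. Its mass is at least $c_1r^3$. Apply Lemma \ref{sum} to each pair $(a_j,b_j)$ with $\lambda=K^{-6}/r$, and sum over $j$. Outside a set of $\mu$-measure $CK^{-2}r^3$,
\begin{equation}\label{loc}
W_j(x|y)W_j^*(y|x)\ge\tfrac14K^{-6(n-1)}r^{-(n+1)}.
\end{equation}
For $x,y\in[0,1]^n$, define
\[
S_1=W_j\,b_j(y)\int a_j,\qquad S_2=\frac{W_j^*\,a_j(x)}{m\int a_j},\qquad S_3=\frac{W_j}m,\qquad S_4=\frac{W_j^*}m.
\]
Each satisfies $\sum_j\iint S_l\le C$. Hence $\mu(a_jb_j<r^3S_l/K)\le Cr^3/K$.

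Fix $K$ so large that all the exceptional sets, together with $\{P>4\pi\}$, have $\mu$-measure less than $c_1r^3$. There is then a triple at which \eqref{loc} holds, $0<a_jb_j\le4\pi\le Cr^2$, and $a_jb_j\ge r^3S_l/K$ for all four $l$. Multiplying the inequalities for $l=1,2$ gives
\[
Cr^2\ge a_jb_j\ge c\,r^{5-n}/m.
\]
Multiplying those for $l=3,4$ gives
\[
Cr^4\ge(a_jb_j)^2\ge c\,r^{5-n}/m^2.
\]
Thus $m\ge c\,r^{-(n-3)}$ and $m\ge c\,r^{-(n-1)/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rough}]
Divide $[0,1/2]^n$ into $M=N^n$ equal cubes $I_i$. Let $\chi_i$ be rescaled copies of a fixed nonzero smooth function with values in $[0,1]$, with $\chi_i$ supported in the interior of $I_i$. They act on the first $n$ coordinates. Let $f_0$ be a smooth density supported in $[1/2,1]$. For $\omega\in\{0,1\}^{M\times M}$, put
\[
g_\omega=N^{-\beta}\sum_{i,l}\omega_{il}\chi_i(y)\chi_l(x),\qquad
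f_\omega=g_\omega+f_0(y_1)\Bigl(1-\int_{[0,1]^d}g_\omega\,dy\Bigr).
\]
These densities satisfy Assumption \ref{ass} with $L$ independent of $N$. The matrix of probabilities of the cells $I_i\times I_l$ is $\eta\omega/M^2$, where $\eta=cN^{-\beta}$.

Suppose every $f_\omega$ is within KL distance $\eta/64^2$ of a model \eqref{model}. The matrix of cell probabilities of that model is $\sum_{j\le m}\theta_ja_jb_j^{\top}$, where $a_j,b_j$ are probability vectors and $\theta_j\ge0$. By \eqref{H2}, $\sum\theta_j\le4\eta$. By the Cauchy--Schwarz inequality, this matrix is within $3\eta/64$ of $\eta\omega/M^2$ in the entrywise $\ell^1$ norm.

Covering $\theta$ and each $a_j$ and $b_j$ in $\ell^1$ gives an $\eta/64$-net of such matrices with at most $C^{mM}$ points. Two matrices $\omega$ assigned to the same point differ in at most $M^2/8$ entries. By Hoeffding's inequality, each point receives at most a fraction $e^{-M^2/8}$ of all $\omega$. Hence $m\ge cM$. This fails when $N$ is a large multiple of $m^{1/n}$, and the claim follows.
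\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $e_n(m)\le1$ be the infimum, over dictionaries of size at most $m$, of the worst case error on $\mathcal H_n$. We may assume $\varepsilon<s_n$. We use induction on $n$. In dimension zero the constant function gives zero error, and $s_n$ is nonincreasing in $n$.

Fix a large integer $p$, let $\rho=1/p$, and divide $[0,1]^n$ into cubes $Q$ of side $\rho$. Let $k=2$ if $\beta\le3$ and $k=4$ if $\beta>3$. Call a point \emph{flat} if all derivatives of $f$ of order less than $\min\{k,\beta\}$, including $f$ itself, are at most $\rho^5$ in absolute value there. Call $Q$ \emph{bad} if it contains a flat point $y_Q$, and \emph{good} otherwise.

\emph{Step 1: bad cubes.} Rescale $Q$ to $[0,1]^n$, and let $a_Q$ be the H\"older norm of the rescaled $f$ on $[-1,2]^n$. We claim that, with $C$ independent of $p$,
\begin{equation}\label{bad}
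\sum_{Q\text{ bad}}\rho^na_Q\le C\rho^{\min\{\beta,5\}}\log p.
\end{equation}
If $\beta\le k$, Taylor's theorem at $y_Q$ gives $a_Q\le C\rho^\beta$, and the claim follows. Otherwise let $\gamma=\min\{\beta-k,1\}$, so that $k+\gamma=\min\{\beta,5\}$. Taylor's theorem now gives $a_Q\le C(\rho^k\|\nabla^kf(y_Q)\|+\rho^{k+\gamma})$. It suffices to show that each partial derivative $u$ of $f$ of order $k-1$ satisfies
\[
\sum_{Q\text{ bad}}\rho^n\|\nabla u(y_Q)\|\le C\rho^\gamma\log p.
\]

Cubes with $\|\nabla u(y_Q)\|\le C_1\rho^\gamma$ contribute at most $C_1\rho^\gamma$, where $C_1$ is a large constant. Group the others into $O(\log p)$ dyadic ranges $\|\nabla u(y_Q)\|\in[\theta,2\theta)$. Fix a range, and divide $[0,1]^n$ into boxes of side $s\ge\rho$, where $s$ is a small multiple of $\theta^{1/\gamma}$. Since $\nabla u$ is $\gamma$-H\"older, on a box containing one of these $y_Q$ we have $\|\nabla u\|\le3\theta$ and $|\partial_lu|\ge\theta/(2\sqrt n)$ for some fixed $l$. Also $|u(y_Q)|\le\rho^5\le\rho\theta$. Therefore each column of cubes in direction $l$ contains $O(1)$ of these points inside the box. The cubes in this range thus have total volume at most $C\rho/s$. They contribute at most $C\rho\theta^{1-1/\gamma}\le C\rho^\gamma$. This proves \eqref{bad}.

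\emph{Step 2: good cubes.} Constants in this step may depend on $p$. There is $\zeta>0$ such that for every $f\in\mathcal H_n$ and every $y\in[0,1]^n$ that is not flat,
\begin{equation}\label{dich}
f(y)\ge\zeta,\qquad\text{or}\qquad\beta>3\ \text{ and }\ \max_l\partial_l^2f(y)\ge\zeta.
\end{equation}
Otherwise the Arzel\`a--Ascoli theorem gives $f\in\mathcal H_n$ and $y\in[0,1]^n$ with $f(y)=0$ and a nonzero derivative of order less than $\min\{k,\beta\}$ at $y$. If $\beta>3$, it also gives $\partial_l^2f(y)\le0$ for all $l$. But $y$ is an interior minimum, so the gradient vanishes if $\beta>1$. If $\beta>3$, the Hessian is positive semidefinite with nonpositive diagonal, so it vanishes, and then so do the third derivatives. This is a contradiction.

Divide the good cubes into cubes $S$ of a small constant side $s$, with $s^4<\zeta$. Suppose first that $f\ge s^4$ on $S$. Piecewise Taylor polynomials on a grid of small mesh $u$ approximate $f$ within $Cu^\beta$ and lie between two positive constants. By Lemma \ref{ratio}, they belong to the cone of a fixed dictionary of size $Cu^{-n}$. So $m$ functions give error at most $Cm^{-2\beta/n}$ on $S$.

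Suppose instead that $f(y^0)<s^4$ for some $y^0\in S$. By \eqref{dich}, $\beta>3$ and, after permuting coordinates, $\partial_n^2f(y^0)\ge\zeta$. Nonnegativity gives $\|\nabla f(y^0)\|\le C\sqrt{f(y^0)}\le Cs^2$. For small $s$, the implicit function theorem gives a function $\psi$ on the threefold enlargement of the projection of $S$, with
\[
\partial_nf(y',\psi(y'))=0,\qquad|\psi-y_n^0|\le C_2s,\qquad\|\psi\|_{\beta-1}\le C_2.
\]
Here $C_2$ does not depend on $s$ or $f$. Put $f_1(y')=f(y',\psi(y'))\ge0$. Since $\nabla f_1=(\nabla_{y'}f)(y',\psi(y'))$, we have $\|f_1\|_\beta\le C$. Moreover,
\[
f-f_1=(y_n-\psi)^2E,\qquad E(y)=\int_0^1(1-v)\,\partial_n^2f\bigl(y',\psi+v(y_n-\psi)\bigr)\,dv,
\]
and $\|E\|_{\beta-2}\le C$.

Substitute $y=y^S+(sz',(C_2+1)sz_n)$, where $y^S$ is the lowest corner of $S$. The rescaled $\psi$ and its first derivatives are bounded by one, and its Hessian is $O(s)$. For small $s$, $E$ is within a factor two of $\partial_n^2f(y^0)/2$ on the image of the box $D$ of Lemma \ref{valley}. This image contains $S$. Thus, once $s$ is fixed small enough, $f-f_1$ is a bounded multiple of a valley covered by that lemma. The function $f_1$ is covered by the induction hypothesis.

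There are only finitely many choices of $S$ and of the permutation. By \eqref{H1}, a dictionary of size $m$ that does not depend on $f$ therefore gives total error at most $C_pm^{-s_n+\varepsilon}$ on the good cubes.

\emph{Step 3: recursion.} Add to this dictionary a rescaled copy, in each $Q$, of a nearly optimal dictionary of size $m$. By \eqref{H1} and \eqref{bad},
\[
e_n(2p^nm)\le Cp^{-\min\{\beta,5\}}(\log p)\,e_n(m)+C_pm^{-s_n+\varepsilon}.
\]
Since $ns_n\le\min\{\beta,5\}$, we can choose $p$ so that the coefficient of $e_n(m)$ is at most $\frac12(2p^n)^{-s_n+\varepsilon}$. Then $m^{s_n-\varepsilon}e_n(m)$ is bounded along the powers of $2p^n$. Monotonicity of $e_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{normal}]
Let $P$ be the joint distribution under the model, and let
\[
S_v=\{(y,x):y\in[0,1]^d,\ x_1\in[1/4,3/4],\ |y_1-x_1|\le v\}.
\]
Suppose $\KL(F,\M)\le(r/K)^3$, where $K$ is large and $r$ is small. By \eqref{H2}, $P(S_r)\ge c_1r^3$ and $P(S_{r/K})\le C(r/K)^3$. Put $\lambda=\log(1/r)$.

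Consider a component with $\sigma_j\ge\lambda r$, and fix $x$. If $|\mu_{j1}-x_1|\le\lambda\sigma_j$, its marginal density in $y_1$ varies by a factor of at most $e^4$ on $|y_1-x_1|\le r$. Otherwise it gives this interval probability at most $r^4$. These components contribute at most $e^4KP(S_{r/K})+r^4$ to $P(S_r)$.

Every other component has mass at most $r^4$ outside the cube of side $2\lambda^2r$ centered at its mean. Let $U$ be the union of these cubes. Integration in $x_1$ gives $F(S_r\cap\{y\in U\})\le Cr^3m(\lambda^2r)^d$. Using \eqref{H2} again,
\[
c_1r^3\le CK^{-2}r^3+2r^4+Cr^3m(\lambda^2r)^d.
\]
For fixed large $K$ and large $m$, this fails when $r$ is a small multiple of $m^{-1/d}(\log m)^{-2}$.
\end{proof}

In the next two lemmas, $a$ and $b$ are nonnegative integrable functions on $\R^n$, $\nu$ is the measure $a(x)b(y)\,dx\,dy$, and $r>0$, $\lambda>0$, $K\ge1$. For an absolute constant $C_0$, write
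\[
\Delta(\nu)=3K\,\nu(|t|\le3r/K)+C_0K(r\lambda)^{1/2}\,\nu(|t|\le3r).
\]

\begin{lemma}\label{plane}
Let $n=2$. There are nonnegative functions $w(x_1|y)$ and $w^*(y_1|x)$, with $\int w\,dx_1\le1$ and $\int w^*\,dy_1\le1$, such that $\nu(|t|\le r,\ ww^*<\lambda)\le\Delta(\nu)$.
\end{lemma}

\begin{proof}
Let $\delta=r/K$, and divide the $x_2$ and $y_2$ axes into cells of length $\delta$. Let $\hat t$ be $t$ with $x_2$ and $y_2$ replaced by the left ends of their cells, so that $|\hat t-t|\le\delta$. Let $A(x)$ be the integral of $a(x_1,\cdot)$ over the cell containing $x_2$, and define $B(y)$ in the same way. Put $J=1\{|\hat t|\le2r\}$, $g(x)=\int bJ\,dy$, $g^*(y)=\int aJ\,dx$, and
\[
w(x_1|y)=\frac{\int aJ\,dx_2}{g^*(y)},\qquad w^*(y_1|x)=\frac{\int bJ\,dy_2}{g(x)},
\]
with value zero when the denominator vanishes. At $\nu$-almost every point of $\{|t|\le r\}$, the numbers $A,B,g,g^*$ are positive and finite, and $ww^*\ge(A/g)(B/g^*)$.

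For integers $k,l$, let $X_k=\{2^k\le A/g<2^{k+1}\}$ and $Y_l=\{2^l\le B/g^*<2^{l+1}\}$. Up to a null set, the event to be bounded lies in the union of the sets $X_k\times Y_l$ with $2^{k+l}<\lambda$. Put $\xi_k=\int_{X_k}ag$ and $\xi_l^*=\int_{Y_l}bg^*$. Each of these sequences has sum at most $\nu(|t|\le3r)$. The sets $X_k$ and $Y_l$ are unions of cells. So the cell averages of $a1_{X_k}$ and $b1_{Y_l}$ are $\bar a_k=1_{X_k}A/\delta$ and $\bar b_l=1_{Y_l}B/\delta$, and
\[
\int\bar a_k^2=\delta^{-1}\int_{X_k}aA\le2^{k+1}\xi_k/\delta,\qquad\int\bar b_l^2\le2^{l+1}\xi_l^*/\delta.
\]

Let $\varphi(s)=1\{|s|\le3r\}-3K1\{|s|\le\delta\}$. Since $\int\varphi=0$, its Fourier transform satisfies $|\hat\varphi(\tau)|\le12r\min\{1,3r|\tau|\}$. Hence $|\hat\varphi(\tau)|^2\le Cr^3|\tau|$. For $v\in L^1\cap L^2$, let $Tv(x)=\int\varphi(t)v(y)\,dy$. The Fourier transform of $Tv$ in $x_2$ is $\hat\varphi(-\tau)\hat v(-\tau x_1,\tau)$. Plancherel's theorem and a change of variable from $x_1$ to $-\tau x_1$ give $\|Tv\|_{L^2}\le Cr^{3/2}\|v\|_{L^2}$.

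Moving $x_2$ and $y_2$ within their cells changes $t$ by at most $2\delta$. Therefore
\begin{align*}
\nu(X_k\times Y_l,\ |t|\le r)&\le\iint\bar a_k\bar b_l\,1\{|t|\le3r\}
=3K\iint\bar a_k\bar b_l\,1\{|t|\le\delta\}+\int\bar a_k\,T\bar b_l\\
&\le3K\,\nu(X_k\times Y_l,\ |t|\le3\delta)+CKr^{1/2}2^{(k+l)/2}(\xi_k\xi_l^*)^{1/2}.
\end{align*}
For each fixed value of $k+l$, the Cauchy--Schwarz inequality gives $\sum(\xi_k\xi_l^*)^{1/2}\le\nu(|t|\le3r)$. Summing the geometric series over $2^{k+l}<\lambda$ proves the lemma.
\end{proof}

\begin{lemma}\label{sum}
Let $n\ge2$. There are nonnegative functions $W(x|y)$ and $W^*(y|x)$, with $\int W\,dx\le1$ and $\int W^*\,dy\le1$, such that
\[
\nu\bigl(|t|\le r,\ WW^*<\lambda^{n-1}/(4r^2)\bigr)\le(n-1)\Delta(\nu).
\]
\end{lemma}

\begin{proof}
Fix $i<n$ and $\omega=(x_1,\dots,x_{i-1},y_{i+1},\dots,y_{n-1})$. Put
\[
\tilde x=\Bigl(x_i,\ x_n+\sum_{i<l<n}x_ly_l\Bigr),\qquad\tilde y=\Bigl(y_i,\ y_n-\sum_{l<i}x_ly_l\Bigr).
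\]
Then $t=\tilde y_2-\tilde x_2-\tilde x_1\tilde y_1$. Given $\omega$, $\tilde x$ depends only on the remaining coordinates of $x$, and $\tilde y$ only on those of $y$. So the image of $\nu$ has the form $a_\omega(\tilde x)b_\omega(\tilde y)\,d\tilde x\,d\tilde y\,d\omega$.

Apply Lemma \ref{plane} for almost every $\omega$ and integrate over $\omega$. Its formulas are jointly measurable. This gives $w_i$ and $w_i^*$ with $\nu(|t|\le r,\ w_iw_i^*<\lambda)\le\Delta(\nu)$. The function $w_i$ depends only on $(x_1,\dots,x_i,y)$, and its integral in $x_i$ is at most one. The function $w_i^*$ depends only on $(y_i,\dots,y_{n-1},x)$, and its integral in $y_i$ is at most one. Define
\[
W=\frac{1\{|t|\le r\}}{2r}\prod_{i<n}w_i,\qquad W^*=\frac{1\{|t|\le r\}}{2r}\prod_{i<n}w_i^*.
\]
Integrate $W$ in the order $x_n,x_{n-1},\dots,x_1$, and $W^*$ in the order $y_n,y_1,\dots,y_{n-1}$. Both integrals are at most one. A union bound over $i$ completes the proof.
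\end{proof}

\begin{lemma}\label{ratio}
Let $V$ be an $N$-dimensional space of bounded functions on a set, and let $B\ge1$. There are at most $C(N,B)$ nonnegative functions in $V$ whose cone contains every $v\in V$ with $0<\sup v\le B\inf v$.
\end{lemma}

\begin{proof}
We may assume $1\le v\le B$. By Auerbach's lemma, $V$ has a basis $e_1,\dots,e_N$ of sup norm one whose coordinate functionals have norm one. The set $\{v\in V:1\le v\le B\}$ contains a $1/N$-net $\{v_i\}$ of size at most $(1+2BN)^N$. Then $v=v_i+\sum_lc_le_l$ for some $i$, with $\sum|c_l|\le1$. So $v$ is a convex combination of the nonnegative functions $v_i\pm e_l$.
\end{proof}

\begin{lemma}\label{lattice}
Let $k\le6$, $R\ge1$, $\theta\in\R^k$ and $s\in\R$. At most $CR^4\log(2R)$ points $z\in\Z^k\cap[-R,R]^k$ satisfy $\bigl|\|z+\theta\|^2-s\bigr|\le1$, where $C$ is absolute.
\end{lemma}

\begin{proof}
The claim is trivial for $k\le4$. For $k>4$, fix the coordinates after the fourth, in $O(R^2)$ ways. It remains to prove the bound $CR^2\log(2R)$ in four variables. Let $N_1(i)$ count the pairs $(z_1,z_2)$ for which $(z_1+\theta_1)^2+(z_2+\theta_2)^2$ has integer part $i$. Define $N_2$ from $(z_3,z_4)$ in the same way. By the Cauchy--Schwarz inequality, the count is at most $C(\sum N_1^2\sum N_2^2)^{1/2}$.

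Take two pairs with the same integer part, and let $g,v\in\Z^2\cap[-2R,2R]^2$ be their difference and sum. Then $|g\cdot v+2g\cdot(\theta_1,\theta_2)|<1$. The case $g=0$ contributes $O(R^2)$. For $g\ne0$, the integer $g\cdot v$ takes at most two values. Each value allows at most $1+4R\gcd(g)/\|g\|_\infty$ vectors $v$. Grouping by $l=\gcd(g)$ gives $\sum_g\gcd(g)/\|g\|_\infty\le\sum_{l\le2R}CR/l$. Hence $\sum N_1^2\le CR^2\log(2R)$, and the same holds for $N_2$.
\end{proof}

Let $D=[0,1)^{n-1}\times[-2n,2n)$. A \emph{$\tau$-valley} is a function $G=(y_n-\psi(y'))^2E(y)$ on $D$ such that
\begin{equation}\label{val}
\tfrac12\le E\le2,\qquad|\psi|\le n,\qquad\max_l|\partial_l\psi|\le1,\qquad\|\nabla^2\psi\|_{\mathrm{op}}\le\tau.
\end{equation}

\begin{lemma}\label{valley}
Let $n\ge1$, $\beta>3$ and $\varepsilon>0$. There is $\tau>0$ such that the following holds for every $A$ and $m$. Some dictionary of at most $m$ functions on $D$ has in its cone, for every $\tau$-valley with
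\begin{equation}\label{norms}
\max\{\|G\|_\beta,\|\psi\|_{\beta-1},\|E\|_{\beta-2}\}\le A,
\end{equation}
a function $v$ with $h^2(G,v)\le Cm^{-s_n+\varepsilon}$. Here $C=C(n,\beta,\varepsilon,A)$.
\end{lemma}

\begin{proof}
Let $q$ be a large integer, to be chosen depending only on $(n,\beta,\varepsilon)$. Put $\tau=1/(nq^2)$, $\Lambda=2\lceil\log q\rceil$ and $k=\min\{6,n-1\}$, so that $2n-k=2\bar\kappa_n$. In this proof $C$ depends only on $n$, while $C_*$ may also depend on $(q,\beta,A)$.

\emph{Step 1: plates and children.} Use the coordinates $Y=(qy',q^2y_n)$. For a function $v$ on $D$, write $\hat v(Y)=q^4v(y)$. For $b\in\{0,\dots,q-1\}^{n-1}$, $a\in\Z^{n-1}$ and $i\in\Z$, the \emph{plate} $P=(b,a,i)$ is the image of $D$ under
\[
\iota_P(z)=(b+z',\ i+a\cdot z'+z_n).
\]
Let $G$ be a $\tau$-valley. Put $\Psi(Y')=q^2\psi(Y'/q)$, $\xi=\nabla\Psi(0)$ and $\ell(Y')=\Psi(0)+\xi\cdot Y'$. By the choice of $\tau$,
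\[
|\Psi-\ell|\le\tfrac12,\qquad\|\nabla\Psi-\xi\|\le\tfrac12.
\]
Round $\xi$ to the nearest integer vector $a$, and $\ell(b)$ to the nearest integer $i_b$. Call the plates $P_b=(b,a,i_b)$ \emph{active}. They are disjoint.

The function $\psi_b(z')=\Psi(b+z')-i_b-a\cdot z'$ satisfies the bounds in \eqref{val}. On $P_b$ we have $|Y_n|\le nq^2+3n<2nq^2$, so $P_b$ lies in the rescaled domain. Hence $G_b=\hat G\circ\iota_{P_b}$ is again a $\tau$-valley, with floor $\psi_b$. Call it a \emph{child} of $G$. Let $\mathcal G$ consist of the $\tau$-valleys satisfying \eqref{norms} and all their descendants.

\emph{Step 2: uniform polynomial approximation.} We claim that on any cube of side $u\le1$ in $D$, every member of $\mathcal G$ is within $C_*u^{\beta-1}$ of a polynomial of degree at most $3\beta$.

A descendant of generation $j\ge0$ equals $\rho^{-4}G\circ S$, where $G$ satisfies \eqref{norms}, $\rho=q^{-j}$, and
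\[
Sz=y^0+(\rho z',\ \rho\,e\cdot z'+\rho^2z_n)
\]
maps $D$ into $D$. Its floor has gradient $(\nabla\psi-e)/\rho$, so $\|e\|_\infty\le2$. Thus $S$ maps the cube to a convex set of diameter at most $C\rho u$, on which $|y_n-\psi|\le3n\rho^2$.

If $u\le\rho$, use the Taylor polynomial of $G$. The error is at most $C_*\rho^{\beta-4}u^\beta\le C_*u^{\beta-1}$. If $u>\rho$, replace $\psi$ and $E$ by their Taylor polynomials. The error is at most
\[
C_*\rho^{-4}\bigl[\rho^2(\rho u)^{\beta-1}+(\rho u)^{2\beta-2}+\rho^4(\rho u)^{\beta-2}\bigr]\le C_*u^{\beta-1}.
\]
Both estimates use $\beta>3$. This proves the claim.

For $\lambda\in(0,1]$, let $V_\lambda$ be the space of piecewise polynomials of degree at most $3\beta$ on the grid in $D$ of mesh $1/\lceil(C_*/\lambda)^{1/(\beta-1)}\rceil$, with $C_*$ from the claim. Say that $v$ \emph{$\lambda$-fits} $G$ if $v\in V_\lambda$ and $\lambda\le v-G\le3\lambda$. Every $G\in\mathcal G$ has such a $v$. Let $N(\lambda)$ be the least size of a dictionary whose cone contains every function that $\lambda$-fits a member of $\mathcal G$. These functions take values in $[\lambda,18n^2+3]$. So Lemma \ref{ratio} gives $N(\lambda)\le C_*$ for $\lambda>6q^{-4}$. For smaller $\lambda$, put $\lambda'=q^4\lambda/6\le1$. We prove that
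\begin{equation}\label{rec}
N(\lambda)\le C\Lambda^6q^{2\bar\kappa_n}N(\lambda')+C_*\lambda^{-n/(\beta-1)}.
\end{equation}

\emph{Step 3: sharing.} The group $\Lambda\Z^k\times\{0\}\subset\Z^{n-1}$ acts on integer triples by
\[
(b,a,i)^w=(b+w,\ a+w,\ i+a\cdot w+\|w\|^2/2).
\]
A \emph{family} is the set of plates in one orbit. Retain only the families that contain an active plate of some $\tau$-valley. Each has a member with $b_1,\dots,b_k<\Lambda$, $\|a\|\le Cq$ and $|i|\le Cq^2$. Hence there are at most $C\Lambda^6q^{2n-k}$ families. For a family $O$ and a function $g$ on $D$, define the lift
\[
g^O=\sum_{P\in O}1_P\cdot g\circ\iota_P^{-1}.
\]
Take the lifts, to all retained families, of a dictionary that attains $N(\lambda')$. This accounts for the first term in \eqref{rec}.

Let $v$ $\lambda$-fit $G\in\mathcal G$. Choose $v_b$ that $\lambda'$-fits the child $G_b$, and let $O_b$ be the family of $P_b$. Lifting is linear, so $\sum_bv_b^{O_b}$ is in the cone of the lifts. It remains to represent
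\[
U=\hat v-\sum_bv_b^{O_b}
\]
on the rescaled domain.

\emph{Step 4: the unwanted copies.} Fix $Y$ in that domain. Let $z'$ be the fractional part of $Y'$, $\theta=a-\xi+z'$ and $T=Y_n-\ell(Y')$. If $Y\in P_b^w$, direct substitution gives
\[
T=\|w\|^2/2+w\cdot\theta+\bigl[(a-\xi)\cdot z'+i_b-\ell(b)+z_n\bigr]
\]
for some $|z_n|\le2n$. Therefore
\begin{equation}\label{shell}
\bigl|T-\|w\|^2/2-w\cdot\theta\bigr|\le3n.
\end{equation}
On an active plate, $|T|\le3n$. If $w\ne0$ and $q$ is large, then \eqref{shell} and $|w\cdot\theta|\le4\|w\|$ give
\[
T\ge\|w\|^2/4\ge\Lambda^2/4>3n.
\]
So no copy $P_b^w$ with $w\ne0$ meets an active plate.

Given $Y$, the vector $w$ determines $b$. Apply Lemma \ref{lattice} to $w/\Lambda$, using \eqref{shell}, with $R=2\sqrt T/\Lambda\le Cq$. It shows that at most $CT^2\Lambda^{-4}\log q$ copies contain $Y$. Each contributes at most $18n^2+3$. For large $q$, their total is at most $T^2/10$.

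\emph{Step 5: the remainder.} If $Y$ is in no active plate, then $|Y_n-\Psi(Y')|\ge1$. Hence $\hat G\ge\max\{1/2,T^2/5\}$, and Step 4 gives
\[
\tfrac14\le\hat G/2\le U\le Cq^4.
\]
If $Y\in P_b$, then $U=(\hat v-\hat G)-(v_b-G_b)\circ\iota_{P_b}^{-1}$, so
\[
q^4\lambda/2\le U\le3q^4\lambda.
\]

Each plate $P$ in a retained family defines a partition, consisting of the complement of $P$ and the images under $\iota_P$ of the cells of $V_{\lambda'}$. Take the common refinement of all these partitions and of the rescaled grid of $V_\lambda$. It does not depend on $G$ or $v$. There are at most $C_*$ plates. Since $\lambda'\ge\lambda$, each cell of the rescaled grid meets at most $C_*$ cells of each partition. The refinement therefore has at most $C_*\lambda^{-n/(\beta-1)}$ cells.

Each cell lies inside an active plate or misses all of them. On each cell, $U$ is thus a polynomial of degree at most $3\beta$ with $0<\sup U\le Cq^4\inf U$. Lemma \ref{ratio} supplies $C_*$ functions per cell whose cone contains all such polynomials. This proves \eqref{rec}.

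\emph{Step 6: conclusion.} Fix $\sigma>\max\{\bar\kappa_n/2,\ n/(\beta-1)\}$. Choose $q$ so large that also $C\Lambda^6q^{2\bar\kappa_n}\le\frac12(q^4/6)^\sigma$. Iterating \eqref{rec} gives $N(\lambda)\le C_*\lambda^{-\sigma}$. If $v$ $\lambda$-fits $G$, then
\[
h^2(G,v)\le\int_D\frac{(v-G)^2}v\le\int_{\R}\frac{9\lambda^2}{s^2/2+\lambda}\,ds\le C\lambda^{3/2}.
\]
So $m$ functions give error at most $C_*m^{-3/(2\sigma)}$. Since $\beta>3$, we have $3(\beta-1)/2>\beta$. Hence $\sigma$ can be chosen with $3/(2\sigma)\ge s_n-\varepsilon$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barak, B., Braverman, M., Chen, X. and Rao, A. (2013). How to compress interactive communication. \emph{SIAM J. Comput.} \textbf{42}.
\item Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.} \textbf{68}.
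\item Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} \textbf{26}.
\item Braun, G., Fiorini, S., Pokutta, S. and Steurer, D. (2012). Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957.
\item Cohen, A., Pohoata, C. and Zakharov, D. (2025). Lower bounds for incidences. \emph{Invent. Math.} \textbf{240}.
\item Fawzi, H. (2018). On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.
\item Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA} \textbf{75}.
\item G\"o\"os, M., Harms, N., Richter, F. K. and Sofronova, A. (2026). No constant-cost protocol for point--line incidence. arXiv:2604.03805.
\item Guth, L., Solomon, N. and Wang, H. (2019). Incidence estimates for well spaced tubes. \emph{Geom. Funct. Anal.} \textbf{29}.
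\item Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. \emph{Neural Comput.} \textbf{3}.
\item Jiang, W. and Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: Approximation and maximum likelihood estimation. \emph{Ann. Statist.} \textbf{27}.
\item Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} \textbf{4}.
\item Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. \emph{Trans. Amer. Math. Soc.} \textbf{375}.
\item Mendes, E. F. and Jiang, W. (2012). On convergence rates of mixtures of polynomial experts. \emph{Neural Comput.} \textbf{24}.
\item Nguyen, H. D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.
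\item Nguyen, H. D., Nguyen, T., Chamroukhi, F. and McLachlan, G. (2020). Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. arXiv:2012.02385.
\item Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. \emph{Ann. Statist.} \textbf{38} 1733--1766.
\item Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. \emph{Econometric Theory} \textbf{33}.
\item Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.
\item Roth, K. F. (1972). On a problem of Heilbronn, II. \emph{Proc. London Math. Soc. (3)} \textbf{25}.
\item Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} \textbf{100}.
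\end{list}

\end{document}
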